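# POMDPs under Probabilistic Semantics: Pushdown Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partially observable Markov decision processes (POMDPs) with rewards in $[0,1]$, where a controller must make the long-run average reward equal to 1 with probability 1. Chatterjee and Chmelík proved that the existence of such a controller is EXPTIME-complete for finite memory and undecidable for unrestricted memory. We extend the decidable side to randomized controllers with an unbounded stack, which win on strictly more POMDPs than finite-memory controllers. We prove that: (i) the existence of a winning pushdown controller is EXPTIME-complete; (ii) if one exists, then there is one of exponential size that almost surely misses reward 1 in at most $H^{1/2+o(1)}$ of the first $H$ steps; and (iii) with two counters in place of the stack the problem is undecidable.

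## 1 Introduction

**POMDPs and limit-average payoff.** In a POMDP a controller chooses actions in a finite probabilistic system, and sees only an observation of each state. Every step earns a reward in $[0,1]$, and the *limit-average payoff* is the lower limit of the average reward. Under the almost-sure semantics of Chatterjee and Chmelík [3], a constraint on this payoff has to hold with probability 1. The *qualitative constraint* requires the payoff to be 1.

**Finite memory vs pushdown memory.** A finite-memory controller is a randomized program with bounded variables. Allowing the program to use recursion gives a *pushdown controller*. The stack helps in two ways. It lets the controller repeat a costly action infinitely often but with frequency zero, and it lets the controller accumulate statistical evidence about the hidden state. As a result, the existence of a winning controller depends on the numerical transition probabilities. For finite memory only their supports matter.

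**Previous results.** The main theorem of [3] states that almost-sure winning for the qualitative constraint is EXPTIME-complete under finite-memory strategies, and that exponential memory suffices. The same paper proves undecidability for arbitrary strategies, and for quantitative constraints even with finite memory. EXPTIME-completeness under finite memory also holds for parity objectives [4], including against a perfectly informed opponent [6]. Finite-memory strategies approximate the optimal expected limit-average payoff [7], but this gives no decision procedure. Recent approximation algorithms restrict the POMDP, for example to the revealing [1] or posterior-deterministic [10] classes. We know of no earlier decidability result for pushdown controllers in this setting.

Table 1: Almost-sure winning for the qualitative constraint. Results of this paper are in bold.

| Strategies | Existence problem | Size of a winning strategy |
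|---|---|---|
| Finite-memory | EXPTIME-complete [3] | Exponential [3] |
| Pushdown | **EXPTIME-complete** | **Exponential** |
| Two-counter | **Undecidable** | – |
| Arbitrary | Undecidable [3] | – |

**Our contributions.** We place no restriction on the POMDP, and no bound on the control states or the stack alphabet of the controller.

*(Pushdown strategies).* Both conclusions of the main theorem of [3], exponential size and EXPTIME-completeness, hold for the strictly more powerful class of pushdown strategies (Theorems 1 and 2). For $n$ states, the algorithm takes time $2^{O(n^4)}$ times a polynomial in the input size. The strategy it produces uses its stack as $n$ nested counters. As in [3], strategies may randomize; we do not settle the problem for deterministic pushdown strategies.

*(Two-counter strategies).* The result does not extend to two stacks, since two counters already make the problem undecidable (Theorem 3). This is a short consequence of a reduction from [3].

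*(Techniques).* The proof in [3] uses the fact that, under a winning finite-memory strategy, every recurrent transition has reward 1. This fails with a stack. We instead compare the rates at which discounted visit counts diverge, and extract from them a finite certificate. Several ingredients come from earlier work:

- Cutting a pushdown run at the minima of its stack height is standard [8].
- Discarding the transient states of an idempotent Boolean matrix is the idea behind the Markov monoid [11].
- Polynomial tails for probabilistic pushdown automata, with exponents governed by the nesting depth, were studied in [2].
- Random walks that distinguish hidden Markov chains appear in [13], and our linear algebra is that of equivalence testing [15].

## 2 Definitions

We write $\mathcal D(X)$ for the set of probability distributions on a finite set $X$, and $\mathbf 1$ for the all-ones column vector.

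**Definition 1** (POMDP). A POMDP $G=(S,\mathcal A,\delta,\mathcal O,\gamma,s_0)$ has finite sets $S$, $\mathcal A$, $\mathcal O$ of states, actions and observations, a transition function $\delta:S\times\mathcal A\to\mathcal D(S)$, an observation function $\gamma:S\to\mathcal O$, and an initial state $s_0$. It comes with rewards $\mathsf r:S\times\mathcal A\to[0,1]$. All these numbers are rational, and $n=|S|$.

**Objective.** A step that plays $a$ in $s$ is a *loss* if $\mathsf r(s,a)<1$. The objective $\mathsf{LimAvg}_{=1}$ consists of the plays whose average reward tends to 1. As there are finitely many reward values, these are the plays in which the frequency of losses tends to 0.

**Words and profiles.** A *letter* is a pair $x=(a,o)\in\mathcal A\times\mathcal O$. Its matrix has entries $A_x(s,t)=\delta(s,a)(t)$ if $\gamma(t)=o$, and $0$ otherwise. For a word $w$, let $A_w$ be the product of the matrices of its letters. For $X\subseteq S$ put
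$$X\cdot w=\{t\mid A_w(s,t)>0\text{ for some }s\in X\},$$
and write $s\cdot w$ for $\{s\}\cdot w$.

The *profile* $[w]$ is the pair of relations $(R,R')$, where $(s,t)\in R$ if some path along $w$ leads from $s$ to $t$, and $(s,t)\in R'$ if some such path contains a loss. All pairs with $R'\subseteq R\subseteq S\times S$ form a monoid $\Pi$ of size $3^{n^2}$ under
$$(R_1,R_1')(R_2,R_2')=(R_1R_2,\ R_1'R_2\cup R_1R_2'),$$
and $[ww']=[w][w']$. For $m=(R,R')\in\Pi$, we write $X\cdot m$ for the image of $X$ under $R$.

**Definition 2** (Pushdown strategies). A pushdown strategy has finite sets $M$ of control states and $\Gamma$ of stack symbols. A *head* $p\in M\times\Gamma$ is a control state together with a top symbol. The strategy starts at a head $p_0$ with a one-symbol stack. A *move* at head $p$ has two parts.

1. The strategy samples from $\sigma_n(p)\in\mathcal D(\mathcal A\cup\{\tau\})$. If the result is an action $a$, then $G$ makes a step, and $x=(a,o)$ records the new observation $o$. If it is $\tau$, then the move is *silent*: $G$ stays where it is and $x$ is the empty word.
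2. The strategy samples from $\sigma_u(p,x)\in\mathcal D(M\times\Gamma^{\le2})$ a new control state and a string that replaces the top symbol.

The strategy stops if its stack becomes empty. It is *real-time* if it has no silent moves.

The probabilities in a strategy may be arbitrary reals. Finite-memory strategies are the real-time strategies that never change the stack.

**Almost-sure winning.** A strategy *wins from* a nonempty set $B\subseteq S$ if, from every state of $B$, with probability 1 it plays infinitely many actions and the play lies in $\mathsf{LimAvg}_{=1}$. It is *almost-sure winning* if it wins from $\{s_0\}$. Let $W^*$ be the family of sets from which some pushdown strategy wins.

**Basic properties.** We use three standard facts; see [9] for the first two.

- *Property 1.* A finite Markov chain enters a recurrent class in finite expected time. There, the frequency of each finite pattern of transitions converges almost surely to its stationary probability.
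- *Property 2.* Consider the random walk with increments $+1,-1,0$ of probabilities $\frac16,\frac16,\frac23$. From $i\geq1$, it avoids 0 for $k$ steps with probability $O(i/\sqrt k)$. For $i=1$ this probability is also $\Omega(1/\sqrt k)$.
- *Property 3.* Every finite monoid $\mathcal M$ has an idempotent $e$ such that $e\mathcal Me$ is a group with identity $e$. Any idempotent of the minimal ideal will do.

## 3 Pushdown strategies with Qualitative Constraint

We first separate pushdown strategies from finite-memory ones. We then define certificates, extract them from an arbitrary winning pushdown strategy, and turn them back into a small winning strategy. The algorithm searches for certificates.

**Finite memory is not sufficient.** The following examples show the two uses of the stack.

**Example 1.** There are two states $s_0,s_1$ with the same observation, and $s_1$ is absorbing. The action *work* leaves the state unchanged. The action *try* moves $s_0$ to $s_1$ with probability $\frac12$. The reward is 1 for *work* in $s_1$, and 0 otherwise.

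A strategy wins iff it almost surely plays *try* infinitely often and with frequency 0. By Property 1, no finite-memory strategy does so. A strategy wins if it keeps a symmetric random walk, reflected at 0, in a counter and plays *try* exactly at 0. □

**Example 2.** From $s_0$, which has its own observation, the POMDP chooses a hidden mode *good* or *bad* with equal probability. The action *reset* returns to $s_0$. The action *stay* keeps the mode and shows a fresh bit, which is 1 with probability $\lambda$ in the good mode and $\frac13$ in the bad mode. The reward is 1 in the good mode and 0 elsewhere.

For $\lambda=\frac23$, start a counter at 1, increment it on bit 1, decrement it on bit 0, and reset when it reaches 0. The bad mode is almost surely abandoned, while the good mode is kept forever with a fixed positive probability. So this strategy wins. For $\lambda=\frac13$ the bits say nothing about the mode. Every step then has expected reward at most $\frac12$, and by Fatou's lemma no strategy wins. The two POMDPs have the same supports. □

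### 3.1 Certificates

**Arenas.** A *node* of depth $j\ge0$ is a tuple $v=(B,m_1,\dots,m_j)$ of a nonempty *belief* $B(v)=B\subseteq S$ and elements of $\Pi$. Words act on nodes by
$$v\cdot w=(B\cdot w,\ m_1[w],\dots,m_j[w]).$$
The result depends only on $v$ and $[w]$.

Let $V$ be a set of nodes of equal depth. An action $a$ is *allowed* at $v\in V$ if $v\cdot(a,o)\in V$ whenever $B(v)\cdot(a,o)\ne\emptyset$. A word $w$ is *allowed from* $v$ if $B(v)\cdot w\neq\emptyset$ and each of its actions is allowed at the node where it is played. The set $V$ is an *arena* if every node has an allowed action. Arenas of depth 0 are called *belief arenas*.

A *pair* of an arena $V$ is $(t,v)$ with $v\in V$ and $t\in B(v)$. Playing allowed actions uniformly at random gives a finite Markov chain $X(V)$ on the pairs. From $(t,v)$ it emits an allowed word $w$ with probability $\kappa(v,w)(A_w\mathbf 1)(t)$, where $\kappa(v,w)>0$ does not depend on $t$. A set of pairs *contains a loss* if $\mathsf r(t,a)<1$ for one of its pairs $(t,v)$ and some $a$ allowed at $v$.

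**Twins.** For a recurrent class $C$ of $X(V)$, let $\pi_C^v$ be the row vector whose entry $t$ is the stationary probability of $(t,v)$ in $C$. Recurrent classes $C,C'$ are *twins* if
$$\pi_C^vA_w\mathbf 1=\pi_{C'}^vA_w\mathbf 1\qquad\text{for all }v\in V\text{ and all }w\text{ allowed from }v.\tag{1}$$
Thus twins have the same observable statistics, and every class is its own twin. The next lemma gives a finite test that has no bias at all on the twins of a given class.

**Lemma 1.** *Let $C$ be a recurrent class of $X(V)$ and let $N=n|V|$. There are a rational $\eta>0$ and functions $\psi_v$, from the words of length $N$ allowed from $v$ to $[-1,1]\cap\mathbb Q$, such that the expectation of $\psi_v$ from a pair $(t,v)$ is*

1. *at most $0$ for every pair;*
2. *equal to $0$ if the pair lies in a twin of $C$;*
3. *equal to $-\eta$ if the pair lies in any other recurrent class.*

*Each $\psi_v$ is nonzero on at most $n$ words. The twins of $C$ and the functions $\psi_v$ are computable in time polynomial in the sizes of $V$ and $G$.*

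*Proof.* Let $\mathcal U_k(v)\subseteq\mathbb R^{B(v)}$ be spanned by the vectors $A_w\mathbf 1$, restricted to $B(v)$, for the words $w$ of length $k$ allowed from $v$. Summing over the observations after one further allowed action gives $\mathcal U_k(v)\subseteq\mathcal U_{k+1}(v)$. Also
$$\mathcal U_{k+1}(v)=\sum_xA_x\,\mathcal U_k(v\cdot x),$$
where $x$ ranges over the allowed letters. So if none of the spaces grows at some step, none grows later. Their dimensions sum to at most $N$, hence $\mathcal U_k(v)\subseteq\mathcal U_N(v)$ for all $k$. The recursion computes a basis of $\mathcal U_N(v)$ given by at most $n$ words of length $N$, and it suffices to check (1) on these words.

Let $\varphi(t,v)$ be the probability of reaching a twin of $C$ from $(t,v)$. In a class $C'$, the pattern "the node is $v'$ and the next letters are $w$" has limiting frequency $\kappa(v',w)\pi_{C'}^{v'}A_w\mathbf 1$. For each class that is not a twin of $C$, choose a pattern whose frequency there differs from that in $C$.

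Let $E_k$ be the event that, in the first $k$ steps, every chosen pattern has frequency within $\epsilon$ of its frequency in $C$. For a small fixed $\epsilon$, Property 1 gives $\mathbb P_{(t,v)}(E_k)\to\varphi(t,v)$. Given $v$, the event $E_k$ is determined by the first $k$ letters. Hence the vector $t\mapsto\mathbb P_{(t,v)}(E_k)$ lies in $\mathcal U_N(v)$. This space is closed and contains $\mathbf 1$, so it contains $\varphi(\cdot,v)-\mathbf 1$.

Write this vector as $\sum_i\lambda_i\kappa(v,w_i)A_{w_i}\mathbf 1$ over the basis words. Put $\psi_v(w_i)=\eta\lambda_i$ and $\psi_v=0$ elsewhere, with $\eta$ small enough for all $v$. The expectation of $\psi_v$ is $\eta(\varphi(t,v)-1)$, as required. Both $\varphi$ and the $\lambda_i$ are found by solving rational linear systems of polynomial size. □

**Refinements.** Let $(s,v)$ be a pair of an arena $V$, let $e\in\Pi$, and call $h=(v,e)$ the *home* node. An arena $V'\subseteq V\times\Pi$ has the *return property* if $(s,h)$ is reachable in $X(V')$ from every pair $(t,(v',m))$ of $V'$ with $t\in s\cdot m$.

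A union of such arenas is again one, so there is a largest, possibly empty, which we denote by $V[v,s,e]$. It is computed from $V\times\Pi$ by repeatedly deleting nodes that have no allowed action or that violate the return property. An action allowed at $(v',m)$ in it is allowed at $v'$ in $V$.

The triple $(v,s,e)$ is *admissible* if $s\in s\cdot e$ and $h\in V[v,s,e]$. In that case every pair $(t,(v',m))$ reachable from $(s,h)$ satisfies $t\in s\cdot m$. Hence $(s,h)$ is recurrent, and we call its class the *focus class*.

**Definition 3** (Certificate). Let $(s,B)$ be a pair of a belief arena $W$. Consider triples $(v_j,s_j,e_j)$ for $1\le j\le d$, where $1\le d\le n$ and $(s_1,v_1)=(s,B)$. Starting from $V_0=W$ and $L_1=B$, define

- $V_j=V_{j-1}[v_j,s_j,e_j]$, with home $h_j=(v_j,e_j)$;
- $T_j$, the union of those twins of the focus class of $V_j$ that are reachable from $L_j\times\{h_j\}$;
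- $L_{j+1}=\{t\mid(t,v_{j+1})\in T_j\}$, for $j<d$.

The triples form a *certificate* if

- **(C1)** each $(v_j,s_j,e_j)$ is admissible in $V_{j-1}$;
- **(C2)** for $j<d$, the pair $(s_{j+1},v_{j+1})$ lies in the focus class of $V_j$;
- **(C3)** $T_d$ contains no loss.

The pair $(s,B)$ is *certified in $W$* if it has a certificate.

Informally, $s_j$ is a guess of the hidden state and $L_j$ holds the states that compete with it. Level $j$ discards the competitors that are transient or statistically distinguishable from the guess. Those that survive all levels suffer no loss.

### 3.2 From strategies to certificates

In this subsection $\sigma$ is a pushdown strategy, with initial head $p_0$, that wins from a set $B$.

**Traces and runs.** We record a move by its head, its letter (or the empty word) and its update. Its weight is the product of the two probabilities sampled by $\sigma$. A *trace from $p$* is a finite sequence of moves of positive weight that can be executed from the head $p$ with a one-symbol stack, without emptying the stack. It ignores the hidden state. For a trace $u$, let $\omega(u)$ be the product of the weights and $|u|$ the number of actions. The notations $A_u$, $[u]$ and $X\cdot u$ refer to the word of $u$. A trace ending in the head $p'$ can be followed by any trace from $p'$.

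A *vertex* $q=(s,p)$ consists of a state and a head. A *run from $q$* is a trace from $p$ together with a path of $G$ from $s$ along its word. The runs with trace $u$ that end in state $t$ have total probability $\omega(u)A_u(s,t)$. Runs define a reflexive and transitive reachability relation on vertices. We say that $q'$ is *below* $q$ if $q$ reaches $q'$ but $q'$ does not reach $q$. A *cycle* at $q$ is a run from $q$ to $q$, and a *loop* at $q$ is the trace of a cycle. A cycle may end with a higher stack than it started with.

A node $v$ of a set $V$ *covers* $p$ if the following holds for every trace $u$ from $p$ with $B(v)\cdot u\ne\emptyset$: the node $v\cdot u$ is in $V$, and every action that $\sigma$ can choose at the final head of $u$ is allowed at $v\cdot u$. Then the word of each such trace is allowed from $v$, and $v\cdot u$ covers the final head of $u$.

**Lemma 2.** *The family $W^*$ is a belief arena, and $B$ covers $p_0$ in every belief arena $W\supseteq W^*$.*

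*Proof.* Let $u$ be a trace from $p_0$ with $B\cdot u\neq\emptyset$. Each state of $B\cdot u$ is reached along $u$ with positive probability from some state of $B$. So the continuation of $\sigma$ after $u$ wins from $B\cdot u$. This continuation is a pushdown strategy, since silent moves can build its initial stack. Hence $B\cdot u\in W^*$.

Suppose that $\sigma$ can choose $a$ after $u$, and that $B\cdot u\cdot(a,o)\ne\emptyset$. A move with this letter cannot empty the stack, because $\sigma$ wins. So it extends $u$ to a trace, and $B\cdot u\cdot(a,o)\in W^*$. This proves the covering claim. Since $\sigma$ eventually plays an action, $B$ has an allowed action in $W^*$. The same argument applies to every member of $W^*$. □

**Discounted counts.** For $z\in[\frac12,1)$, give a run with $k$ actions the weight $z^k$ times its probability. We define three functions of $z$:

- $g(q)$ is the total weight of the runs from $q$ whose last move is an action;
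- $\ell(q)$ is the total weight of the runs from $q$ whose last move is a loss;
- $c(q)$ is the total weight of the cycles at $q$.

We have $\ell(q)\le g(q)\le z/(1-z)$. Fix a sequence of values $z\to1$ along which the ratio of any two functions among $1$ and the nonzero $g(q)$ converges in $[0,\infty]$. In this subsection, limits and the symbols $\lesssim$, $\asymp$, $o(\cdot)$ refer to this sequence. The hidden constants may depend on $G$ and $\sigma$. Put
$$b(q)=1+\sum_{q'\text{ below }q}g(q').$$

**Lemma 3.** *Let $q$ be a vertex with $g(q)>0$.*

1. *If $q$ reaches $q'$, then $g(q')\lesssim g(q)$ and $\ell(q')\lesssim\ell(q)$.*
2. *We have $c(q)\lesssim g(q)$. If $\ell(q)>0$, then $c(q)\lesssim\ell(q)$.*
3. *If $q'$ is below $q$, then $c(q)\,\ell(q')\lesssim\ell(q)$.*
4. *We have $g(q)\lesssim c(q)\,b(q)$.*

*Proof.* For (1), prepend a fixed run from $q$ to $q'$. For (2), append to each cycle a fixed run that ends in an action, respectively in a loss. These maps are injective and change weights by a bounded factor.

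For (3), fix a run $\rho$ from $q$ to $q'$. Map a cycle $\rho_1$ at $q$ and a run $\rho_2$ from $q'$ to $\rho_1\rho\rho_2$. As $\rho_2$ never visits $q$, the last visit to $q$ is at a fixed place in $\rho$. So this map is also injective.

For (4), let $Q$ be the set of vertices that are reachable from $q$ and reach $q$. The runs from $q$ that end in $Q$ have total weight $\lesssim c(q)$, as we see by appending fixed runs back to $q$.

Consider any other run counted by $g(q)$. Call a time a *minimum* if the stack is never lower afterwards. The first and last times are minima. Cut the run at the last minimum whose vertex is in $Q$, and again at the next minimum. The first piece is a run from $q$ into $Q$. The second is either a single move, or a push followed by the moves up to the first return to the former height. From a given vertex, such pieces have total probability at most 2. The third piece is a run from a vertex below $q$, and it is empty or ends in an action. Summing over the three pieces gives the bound. □

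The next lemma turns a vertex with many cycles into a refinement.

**Lemma 4.** *Let $v^0$ cover $p$ in an arena $V$, let $s\in B(v^0)$, and let $q=(s,p)$ satisfy $g(q)>0$ and $c(q)\to\infty$. There is a loop $y$ at $q$ with idempotent profile $e$ such that, for $v=v^0\cdot y$:*

1. *the triple $(v,s,e)$ is admissible, and its home $h$ covers $p$ in $V[v,s,e]$;*
2. *for every loop $u$ at $q$ there is a loop $\tilde u$, taken from a fixed finite set, with $e[u\tilde u]=e$.*

*Proof.* The profiles of the loops at $q$ form a finite monoid. Take $e$ from Property 3, and a loop $y_0$ with profile $e$. If some loop $u$ raises the stack, let $y$ be a positive power of $y_0uy_0$ with profile $e$; then $y$ raises the stack too. Otherwise let $y=y_0$. For a loop $u$, let $\tilde u$ be a loop, depending only on $[u]$, whose profile is the group inverse of $e[u]e$. Then
$$e[u\tilde u]=e=[\tilde uu]e,\tag{2}$$
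which proves the second claim.

The total probability of the cycles is the expected number of visits to $q$ by the process started at $q$, and it is infinite. So there cannot be constants $k$ and $\xi>0$ such that each visit is followed, with conditional probability at least $\xi$, by at most $k$ further visits. This has two consequences.

- **(a)** For every run $\rho$ from $q$, some cycle begins with $\rho_1\rho$, where $\rho_1$ is itself a cycle. Otherwise, executing $\rho$ after any visit would exclude all visits from the end of $\rho$ on.
- **(b)** If no loop raises the stack, then the process started at $q$ cannot empty its stack. Otherwise every visit, having a one-symbol stack, could be followed by the same emptying sequence.

For a trace $u$ from $p$ with $B(v)\cdot u\ne\emptyset$, put $\langle u\rangle=(v\cdot u,e[u])$. Since $v\cdot u=v^0\cdot yu$, this node lies in $V\times\Pi$ and depends only on $e[u]$. Let $V''$ consist of these nodes and of all $(v',m)\in V\times\Pi$ with $s\cdot m=\emptyset$. We show that $V''$ is an arena with the return property in which $h$ covers $p$. This proves the first claim, because $s\in s\cdot e$ and enlarging an arena preserves allowed actions.

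*(Covering).* Let $\sigma$ be able to choose $a$ after $u$, and let $x=(a,o)$ satisfy $B(v)\cdot ux\ne\emptyset$. Then $v\cdot ux\in V$, since $v^0$ covers $p$. If $s\cdot yux=\emptyset$, then $\langle u\rangle\cdot x\in V''$ by definition. Otherwise take a move $\zeta$ with letter $x$ after $u$. The sequence $yu\zeta$ does not empty the stack: this is clear if $y$ raises the stack, and follows from (b) if it does not. So it is a trace, and $\langle u\rangle\cdot x=\langle yu\zeta\rangle\in V''$.

*(Return).* Only the nodes $\langle u\rangle$ need to be checked. Let $t\in s\cdot e[u]$, and take a run from $q$ with trace $yu$ that ends in $t$. By (a) there is a loop $u_1yuf$ such that $u_1$ is a loop and $s\in t\cdot f$. Here the sequence $f$ may pop symbols pushed by $u_1$.

Put $u_2=\tilde u_1u_1yuf$ and consider the loop $u_2\tilde u_2$. By (2), its prefix $\tilde u_1u_1yu$ has the node $\langle u\rangle$, and the whole loop has the node $h$. The remaining part $f\tilde u_2$ has a path from $t$ to $s$. Its word is allowed from $\langle u\rangle$, by the covering property applied to the prefixes of the loop. Hence $(s,h)$ is reachable from $(t,\langle u\rangle)$.

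*(Arena).* At a node $(v',m)$ with $s\cdot m=\emptyset$, every action allowed at $v'$ is allowed. Every other node has an allowed word leading to $h$, so it has an allowed action or equals $h$. Finally, $h$ has an allowed action because it covers $p$ and $g(q)>0$. □

In this situation $h\cdot w=h$ holds iff $e[w]=e$. We now show that $\sigma$ cycles at least as much in a twin as it does at $q$, up to a constant factor.

**Lemma 5.** *In the situation of Lemma 4, let $C'$ be a twin of the focus class $C$ of $V[v,s,e]$, and let $Y=\{t\mid(t,h)\in C'\}$. There is $t^*\in Y$ with $t^*\cdot e=Y=Y\cdot e$ such that $q^*=(t^*,p)$ satisfies*
$$g(q^*)\asymp g(q),\qquad c(q^*)\gtrsim c(q).$$
*If $C'$ contains a loss, then $\ell(q^*)>0$.*

*Proof.* Put $\mu=\pi_C^h$ and $\nu=\pi_{C'}^h$. The support of $\nu$ is $Y$. The support of $\mu$ contains $s$ and is contained in $s\cdot e$. For every trace $u$ from $p$ we have
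$$\mu A_u\mathbf 1=\nu A_u\mathbf 1.\tag{3}$$
Indeed, either the word of $u$ is allowed from $h$ and (1) applies, or $B(h)\cdot u=\emptyset$ and both sides vanish.

Let $Y^+=\{t\in Y\mid t\cdot e\ne\emptyset\}$. By (3) with $u=y$, this set is nonempty. Since $y$ leads from $h$ to $h$, we have $Y\cdot e\subseteq Y$. Let $t\in Y^+$ and $t'\in t\cdot e$. Every $t''\in Y$ is reached from $t'$ along a word $w$ with $e[w]=e$, so $t''\in t\cdot e[w]=t\cdot e$. Thus $t\cdot e=Y$ for all $t\in Y^+$. Choose any $t^*\in Y^+$.

Multiply (3) by $z^{|u|}\omega(u)$ and sum over the traces that end in an action. This gives
$$\sum_t\mu(t)g(t,p)=\sum_t\nu(t)g(t,p).$$
By Lemma 3(1), the left side is $\asymp g(q)$ and the right side is $\asymp g(q^*)$.

Next let $u$ be a loop at $q$. The loop $u\tilde u$ leads from $h$ to $h$, so it maps $Y$ into $Y$. With positive constants $\kappa_1,\kappa_2$ independent of $u$,
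$$\kappa_1A_u(s,s)\le\mu A_{u\tilde uy}\mathbf 1=\nu A_{u\tilde uy}\mathbf 1\le\sum_{t_1\in Y,\ t_2\in Y^+}A_{u\tilde u}(t_1,t_2)\le\kappa_2A_{yu\tilde uy}(t^*,t^*).$$
The last step uses $A_y(t^*,t_1)>0$ and $A_y(t_2,t^*)>0$. Since $\tilde u$ ranges over a finite set, the map $u\mapsto yu\tilde uy$ has preimages of bounded size, and it changes $z^{|u|}\omega(u)$ by a bounded factor. Summing over $u$ gives $c(q)\lesssim c(q^*)$.

Finally, suppose that $C'$ contains a loss. Then some word $w$ with $e[w]=e$ has a path from $t^*$ to $t^*$ with a loss, and so does $yw$. As $[yw]=[y]$, the trace $y$ has such a path too. Hence $\ell(q^*)>0$. □

**Lemma 6.** *Let $W\supseteq W^*$ be a belief arena. For all $B\in W^*$ and $s\in B$, a pair certified in $W$ is reachable from $(s,B)$ in $X(W)$.*

*Proof.* Let $\sigma$ win from $B$. We maintain a *position* $(V,v,L,q)$, consisting of an arena, one of its nodes, a set of states, and a vertex $q=(s,p)$ with $s\in L\subseteq B(v)$. It satisfies three invariants:

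- **(I1)** $v$ covers $p$ in $V$;
- **(I2)** $g(q)\to\infty$;
- **(I3)** if $q'$ is reachable from $L\times\{p\}$ and $g(q')\lesssim g(q)$, then $\ell(q')=o(g(q))$.

We start from $(W,B,B,(s,p_0))$. Lemma 2 gives (I1), and $g(s,p_0)=z/(1-z)$ gives (I2). From each $t\in B$ the expected frequency of losses tends to 0. Cesàro convergence implies Abel convergence, so $\ell(t,p_0)=o(1/(1-z))$. Lemma 3(1) now gives (I3). We repeat the following three steps, recording triples as we go.

*(Step 1: descend).* Among the vertices $q'$ reachable from $q$ with $g(q')\asymp g(q)$, choose one that has no such vertex below it. Let $u$ be the trace of a run to it, and move to $(V,v\cdot u,L\cdot u,q')$. The invariants are preserved. Call the new position $(V,v,L,q)$ again. Now $b(q)=o(g(q))$, so Lemma 3(4) gives
$$c(q)\gtrsim g(q)/b(q)\to\infty.$$

*(Step 2: refine).* Take $y$ and $e$ from Lemma 4. Put $\bar v=v\cdot y$, $\bar L=L\cdot y$, $V'=V[\bar v,s,e]$ and $h=(\bar v,e)$. Let $T$ be the union of the twins of the focus class that are reachable from $\bar L\times\{h\}$, and let $K=\{t\mid(t,h)\in T\}$. Words from $h$ to $h$ fix $\bar L=L\cdot e$. Together with Lemma 5, this gives
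$$s\in K=K\cdot e\subseteq\bar L=\bar L\cdot e.\tag{4}$$
For each class in $T$, consider the vertex $q^*$ of Lemma 5. It is reachable from $L\times\{p\}$ along $y$, and $g(q^*)\asymp g(q)$. So $\ell(q^*)=o(g(q))$ by (I3). Since $c(q^*)\gtrsim g(q)/b(q)$, we obtain
$$\ell(q^*)/c(q^*)=o(b(q)).\tag{5}$$

*(Step 3: stop or continue).* Suppose that $b(q)$ is bounded. Then (5) and Lemma 3(2) force $\ell(q^*)=0$ for every class in $T$. By Lemma 5, $T$ contains no loss. We record $(\bar v,s,e)$ and stop.

Otherwise $b(q)\to\infty$. Choose $q''=(s'',p'')$ below $q$ with $g(q'')\asymp b(q)$, and let $u$ be the trace of a run from $q$ to $q''$.

- If $K\ne\bar L$, record $(\bar v,s,e)$ and continue from $(V',h\cdot u,K\cdot u,q'')$.
- If $K=\bar L$, record nothing and continue from $(V,\bar v\cdot u,K\cdot u,q'')$.

In both cases (I1) and (I2) hold. For (I3), let $q'$ be reachable from $(K\cdot u)\times\{p''\}$ with $g(q')\lesssim g(q'')$. By Lemma 5, $q'$ is reachable from one of the vertices $q^*$. It is below $q^*$, because $g(q')=o(g(q^*))$. Lemma 3(3) and (5) give $\ell(q')=o(b(q))=o(g(q''))$, as required.

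The process ends, since each repetition moves to a vertex below the previous one. Let $(v_j,s_j,e_j)$, $1\le j\le d$, be the recorded triples. Let $V_j,h_j,\bar L_j,K_j$ be the corresponding values of $V',h,\bar L,K$.

*(The triples satisfy (C1)–(C3)).* Until the first record, the position moves along an allowed word of $W$ and $L$ is the whole belief. Hence $(s_1,v_1)$ is reachable from the initial pair, and $\bar L_1=B(v_1)$. Between records $j$ and $j+1$, the position moves along a word $w_j$ allowed in $V_j$, with
$$h_j\cdot w_j=v_{j+1},\qquad s_{j+1}\in s_j\cdot w_j,\qquad\bar L_{j+1}=K_j\cdot w_j.$$
So (C1) and (C2) hold.

We check by induction that $\bar L_j$ is the set $L_j$ of Definition 3. Each class in $T_j$ has a pair with node $h_j$. So $L_{j+1}$ is the union of the sets $K_j\cdot w$ over the allowed words $w$ from $h_j$ to $v_{j+1}$. All these words have the same value $e_j[w]$. By (4), each of these sets therefore equals $K_j\cdot w_j=\bar L_{j+1}$. Condition (C3) now follows from the stopping case.

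*(There are at most $n$ triples).* Put $\bar w_j=w_j\cdots w_{d-1}$, with $\bar w_d$ empty. This word is allowed from $h_j$ in $V_j$, and it has a path from $s_j$ to $s_d$. By the return property, there is a word $f$ with $e_j[\bar w_jf]=e_j$.

If $K_j\cdot\bar w_j=L_j\cdot\bar w_j$, then applying $f$ and using (4) gives $K_j=L_j$. For $j<d$ this is excluded by the recording rule. Since $K_j\cdot\bar w_j=L_{j+1}\cdot\bar w_{j+1}$, we get
$$L_1\cdot\bar w_1\supsetneq L_2\cdot\bar w_2\supsetneq\dots\supsetneq L_d\ni s_d.$$
Hence $d\le n$, and $(s_1,v_1)$ is certified in $W$. □

### 3.3 Strategy complexity

We now turn a certificate into a recursive program whose running time has a heavier tail than its number of losses.

**The procedures.** To give all certificates the same length $n$, we repeat the last level. For $d<j\le n$, put $V_j=V_d$, $v_j=h_j=h_d$ and $s_j=s_d$, and define $L_j$ and $T_j$ as in Definition 3. Then $T_n\subseteq T_d$ contains no loss.

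The procedure $\mathsf P_j$, for $1\le j\le n$, is called at the node $v_j$. It sets the current node to $h_j$, updates it with every letter, and starts a local counter at 1. Until the counter is 0, it performs *iterations*, each chosen uniformly among the following three.

- **Step.** Play one action, uniformly among those allowed in $V_j$.
- **Test.** From the current node $v$, make $N$ such steps and obtain a word $w$. Here $N$ and $\psi_v$ come from Lemma 1 for the focus class of $V_j$. Increment the counter with probability $(1+\psi_v(w))/2$, and decrement it otherwise.
- **Call.** If $j<n$ and the current node is $v_{j+1}$, call $\mathsf P_{j+1}$. Otherwise make a step.

On returning, $\mathsf P_j$ removes the coordinate that it added to the node, if any. Everything played by $\mathsf P_j$ and by the procedures it calls is allowed in $V_j$, and hence in $W$.

Let $D_j$ be the number of steps of $G$ in one execution of $\mathsf P_j$, and let $\Lambda_j$ be the number of losses among them. Put $\theta_j=2^{-(n-j+1)}$.

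**Lemma 7.** *The following hold for $1\le j\le n$.*

1. *From every state in $B(v_j)$, we have $\mathbb E[D_j^\alpha]<\infty$ for $0<\alpha<\theta_j$.*
2. *From every state in $L_j$, we have $\mathbb E[\Lambda_j^\alpha]<\infty$ for $0<\alpha<2\theta_j$.*
3. *From $s_j$, we have $\mathbb P(D_j>x)=\Omega(x^{-\theta_j})$ as $x\to\infty$.*

*Proof.* We use downward induction on $j$. Calls of $\mathsf P_{j+1}$ then end almost surely. The pairs at which iterations begin form a finite Markov chain with the same reachability relation, and so the same recurrent classes, as $X(V_j)$. Below, "twin" means twin of the focus class, and the past includes the hidden states.

*(Number of iterations).* Let $I$ be the number of iterations, and $J$ the number that begin outside the twins. By Property 1, finitely many iterations in expectation begin at transient pairs. By Lemma 1, the counter is a nonnegative supermartingale. It drops by $\eta/3$ in expectation in each iteration that begins in a recurrent class other than a twin, so there are at most $3/\eta$ such iterations in expectation. Hence $\mathbb E[J]<\infty$.

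Once a twin is entered, the counter performs exactly the walk of Property 2, starting from at most $1+J$. Therefore
$$\mathbb P(I>2k)\le\mathbb P(J>k)+O\big(\mathbb E[1+J]/\sqrt k\big)=O(k^{-1/2}).$$
From $s_j$ the procedure starts in the focus class, and so $\mathbb P(I\ge k)=\Omega(k^{-1/2})$.

*(Sums over iterations).* Let $0<\beta\le1$. Suppose that iteration $i$ contributes $Z_i\geq0$, and that the conditional expectation of $Z_i^\beta$ given the past is bounded by a constant. The events $i\le I$ and $i\le J$ are decided before iteration $i$, and $x\mapsto x^\beta$ is subadditive. Hence
$$\mathbb E\Big[\Big(\sum_{i\le J}Z_i\Big)^\beta\Big]=O(\mathbb E[J])<\infty.\tag{6}$$
With $k=\lceil x^\beta\rceil$, Markov's inequality also gives
$$\mathbb P\Big(\sum_{i\le I}Z_i>x\Big)\le\mathbb P(I>k)+O\big(x^{-\beta}\,\mathbb E[\min(I,k)]\big)=O(x^{-\beta/2}).\tag{7}$$

*(Claim 1).* The duration of one iteration has finite moments of all orders below $2\theta_j$. For $j=n$ it is bounded, and for $j<n$ this is the induction hypothesis. Now apply (7).

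*(Claim 2).* By (6), the first $J$ iterations have a total duration, and hence a total loss, with finite moments of all orders below $2\theta_j$. As the procedure starts in $L_j$, all later iterations begin in $T_j$. If $j=n$, they have no loss. If $j<n$, every call among them starts from a state of $L_{j+1}$. By induction, the loss of each such iteration has finite moments of all orders below $2\theta_{j+1}=4\theta_j\le1$. By (7), their total loss has finite moments of all orders below $2\theta_j$.

*(Claim 3).* For $j=n$, use $D_n\ge I$. For $j<n$, let $F$ count the calls of $\mathsf P_{j+1}$ made in the hidden state $s_{j+1}$. Imagine that the iterations continue forever, regardless of the counter. By (C2), from any pair of the focus class such a call occurs within a bounded number of iterations, with probability bounded away from 0. So for some integer constant $k_0$, the first $k_0k$ iterations contain at least $k$ such calls, except with probability $e^{-\Omega(k)}$. Thus
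$$\mathbb P(F\ge k)\ge\mathbb P(I\ge k_0k)-e^{-\Omega(k)}=\Omega(k^{-1/2}).$$

Say that such a call is *long* if it takes more than $x$ steps. Given the past, each is long with the same probability $\xi=\Omega(x^{-2\theta_j})$. Let $\chi$ be the probability that a long call occurs, and let $k=\lceil1/\xi\rceil$. For each $i\le k$, the probability that the $i$-th such call is made and is the first long one is at least $\xi(\mathbb P(F\ge k)-\chi)$. Summing over $i$ gives $\chi\ge k\xi(\mathbb P(F\ge k)-\chi)$. As $k\xi\geq1$, we conclude that
$$\chi\ge\tfrac12\mathbb P(F\ge k)=\Omega(\xi^{1/2})=\Omega(x^{-\theta_j}).\qquad\square$$

**Lemma 8.** *Let $W$ be a belief arena in which every pair reaches a certified pair. From each $B\in W$ there is a winning real-time pushdown strategy with $2^{O(n^3)}$ control states, $n+1$ stack symbols and rational probabilities. For every $\epsilon>0$, it almost surely has $O(H^{1/2+\epsilon})$ losses in the first $H$ steps.*

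*Proof.* Fix a certificate for each certified pair. The strategy tracks the belief and works in rounds. A round begins with one uniformly chosen action allowed in $W$. Then, with probability $\frac12$, the round ends. Otherwise the strategy picks $s$ uniformly in the current belief $B'$. If $(s,B')$ is certified, it runs the procedure $\mathsf P_1$ of that certificate before ending the round.

Put $\theta=2^{-n}$, let $0<\epsilon<1$, and let $\alpha=2\theta/(1+\epsilon)$. Let $\Lambda^{(i)}$ be the number of losses in round $i$. The hidden state always lies in the belief, which is $L_1$ when $\mathsf P_1$ is called. By Lemma 7(2), the sum $\sum_i(\Lambda^{(i)})^\alpha/i^{1+\epsilon}$ has finite expectation, and so it is almost surely finite. Since $\alpha<1$, the first $k$ rounds almost surely contain
$$O\big(k^{(1+\epsilon)^2/(2\theta)}\big)$$
losses.

From any pair, within a bounded number of rounds and with probability bounded away from 0, the strategy reaches a certified pair and picks the true hidden state. By Lemma 7(3), the probability that none of the first $k$ rounds lasts more than $k^{(1-\epsilon)/\theta}$ steps is $\exp(-\Omega(k^\epsilon))$. By the Borel–Cantelli lemma, the first $k$ rounds almost surely take at least $k^{(1-\epsilon)/\theta}$ steps for all large $k$.

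If step $H$ lies in round $k+1$, it follows that the number of losses so far is $O\big(H^{(1+\epsilon)^2/(2-2\epsilon)}\big)$. As $\epsilon$ is arbitrary, the stated bound holds. In particular the strategy wins.

For the implementation, store the counter value $i\ge1$ of $\mathsf P_j$ as $i-1$ copies of a symbol $j$, above the counters of its callers and a bottom symbol. The top symbol tells whether the active counter equals 1. Only the last step of a test reads or changes the stack, and a decrement from 1 is simply a return. The other choices made between two steps are bounded in number and independent of the stack. They can be merged into the preceding update, so no silent move is needed.

The control state holds the certified pair in use, the level, the current node and the place in the program. During a test it also holds the starting node, a step count, and the set of relevant words (at most $n$) that still match. An arena of depth at most $n$ has at most $2^n3^{n^3}$ nodes, which gives the size bound. □

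**Theorem 1** (Strategy complexity). *(1) If a POMDP with $n$ states has an almost-sure winning pushdown strategy for $\mathsf{LimAvg}_{=1}$, then it has a real-time one with $2^{O(n^3)}$ control states, $n+1$ stack symbols and rational probabilities. For every $\epsilon>0$, this strategy almost surely has $O(H^{1/2+\epsilon})$ losses in the first $H$ steps. (2) Some POMDPs have an almost-sure winning pushdown strategy but no finite-memory one.*

*Proof.* By Lemmas 2 and 6, the arena $W^*$ satisfies the hypothesis of Lemma 8. The second claim is Example 1. □

### 3.4 Computational complexity

**The algorithm.** Start with the family $W$ of all nonempty subsets of $S$. Repeat the following until $W$ no longer changes.

1. Delete beliefs without an allowed action until $W$ is an arena.
2. Find the pairs certified in $W$, by trying all sequences of at most $n$ triples.
3. Delete every belief $B$ that has a state $s$ such that $(s,B)$ reaches no certified pair in $X(W)$.

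Accept iff $\{s_0\}\in W$ at the end.

**Lemma 9.** *The algorithm ends with $W=W^*$, in time $2^{O(n^4)}\cdot\mathrm{poly}(|G|)$.*

*Proof.* The inclusion $W\supseteq W^*$ is preserved by the first step because $W^*$ is an arena, and by the third step because of Lemma 6. The final $W$ satisfies the hypothesis of Lemma 8, so $W\subseteq W^*$.

There are at most $2^n$ repetitions. Each triple has $2^{O(n^3)}$ possible values, so there are $2^{O(n^4)}$ sequences. Checking a sequence requires at most $n$ refinements, with their recurrent classes and twins. By Lemma 1, this takes time $2^{O(n^3)}\cdot\mathrm{poly}(|G|)$. □

**The EXPTIME-hardness.** It is EXPTIME-complete to decide whether a POMDP has a strategy that stays in a given set of safe states with probability 1, and finite memory suffices for this objective [5]. Make the unsafe states absorbing with reward 0, and give reward 1 everywhere else. A play then satisfies $\mathsf{LimAvg}_{=1}$ iff it is safe. Since pushdown strategies include the finite-memory ones, the safety instance is positive iff an almost-sure winning pushdown strategy exists.

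Together with Lemmas 1, 8 and 9, this proves our main result.

**Theorem 2.** *Deciding whether a POMDP has an almost-sure winning pushdown strategy for $\mathsf{LimAvg}_{=1}$ is EXPTIME-complete. The answer, and a strategy as in Theorem 1 when one exists, can be computed in time $2^{O(n^4)}\cdot\mathrm{poly}(|G|)$.*

## 4 Two-counter strategies with Qualitative Constraint

A *two-counter strategy* is defined like a pushdown strategy, with the stack replaced by two counters that can be incremented, decremented and tested for zero. Using silent moves, a deterministic two-counter strategy can play any computable sequence of actions [14].

A probabilistic finite automaton has *value 1* if it accepts words with probabilities arbitrarily close to 1. For automata with rational probabilities this property is undecidable [12]. We use the reduction of [3, Section 5], and observe that its winning strategy can be chosen computable.

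**Reduction.** Add to the automaton two states $\mathsf{good}$ and $\mathsf{bad}$, and two actions $\mathsf{end}$ and $\mathsf{wait}$. The action $\mathsf{end}$ leads from accepting states to $\mathsf{good}$, from the other old states to $\mathsf{bad}$, and from both new states to the initial state. The action $\mathsf{wait}$ never changes the state, and the old letters do not change the new states. There is one observation. The reward is 1 in $\mathsf{good}$ and 0 elsewhere.

*(Value 1 gives a two-counter strategy).* Exhaustive search finds words $w_i$ accepted with probability at least $1-2^{-i}$. Let $k_i=i\sum_{j\le i+1}(|w_j|+2)$, and play the blocks
$$w_i\ \mathsf{end}\ \mathsf{wait}^{k_i}\ \mathsf{end}\qquad(i=1,2,\dots).$$
This sequence is computable, and the frequency of $\mathsf{wait}$ in it tends to 1. By the Borel–Cantelli lemma, almost surely only finitely many blocks visit $\mathsf{bad}$. So the strategy wins.

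*(A smaller value excludes all strategies).* Suppose that every word is accepted with probability at most $\lambda<1$. The controller receives no information. Given its actions, the probability of being in $\mathsf{good}$ at any step is therefore at most $\lambda$. By Fatou's lemma the expected payoff is at most $\lambda$, and no strategy wins almost surely.

**Theorem 3.** *It is undecidable whether a POMDP has an almost-sure winning two-counter strategy for $\mathsf{LimAvg}_{=1}$. This holds for randomized and for deterministic strategies, even with a single observation.*

## References

[1] A. Asadi, K. Chatterjee, and D. Lurie. The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099, 2026.

[2] T. Brázdil, S. Kiefer, A. Kučera, and I. Hutařová Vařeková. Runtime analysis of probabilistic programs with unbounded recursion. In *ICALP*, 2011. arXiv:1007.1710.

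[3] K. Chatterjee and M. Chmelík. POMDPs under probabilistic semantics. In *UAI*, 2013. arXiv:1408.2058.

[4] K. Chatterjee, M. Chmelík, and M. Tracol. What is decidable about partially observable Markov decision processes with ω-regular objectives. In *CSL*, 2013. arXiv:1309.2802.

[5] K. Chatterjee, L. Doyen, and T. A. Henzinger. Qualitative analysis of partially-observable Markov decision processes. In *MFCS*, 2010. arXiv:0909.1645.

[6] K. Chatterjee, L. Doyen, S. Nain, and M. Y. Vardi. The complexity of partial-observation stochastic parity games with finite-memory strategies. In *FoSSaCS*, 2014. arXiv:1401.3289.

[7] K. Chatterjee, R. Saona, and B. Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research*, 2022. arXiv:1904.13360.

[8] J. Esparza, A. Kučera, and R. Mayr. Model checking probabilistic pushdown automata. In *LICS*, 2004.

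[9] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I. Wiley, 3rd edition, 1968.

[10] N. Fijalkow, A. Ghosh, R. Kniazev, G. A. Pérez, and P. Vandenhove. Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473, 2026.

[11] N. Fijalkow, H. Gimbert, and Y. Oualhadj. Deciding the value 1 problem for probabilistic leaktight automata. In *LICS*, 2012.

[12] H. Gimbert and Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. In *ICALP*, 2010.

[13] S. Kiefer and A. P. Sistla. Distinguishing hidden Markov chains. In *LICS*, 2016. arXiv:1507.02314.

[14] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[15] W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, 21(2):216–227, 1992.
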